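# A SHORT PROOF OF AN A POSTERIORI BOUND FOR VARIATIONAL INEQUALITIES WITH LINEARIZED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strongly monotone Lipschitz variational inequality with smooth convex constraints and a Slater point, Jaćimović and Krnić bounded the distance to the solution by the residual of a projection onto the linearized constraints. We prove a bound of this form, under the same assumptions, by adding two inequalities. Their constant contains a free parameter. We recover that constant for all large values of the parameter and, for potential operators, for all admissible values. An example shows that it can fail otherwise. A variant of the proof uses no Lagrange multipliers and gives a computable constant.

2020 *Mathematics Subject Classifications.* 49J40, 65K15, 90C33.

*Key words and Phrases.* Variational inequality, Linearization, Error bound.

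---

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We study the problem of finding $x_*\in C$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C. \tag{1}$$

Throughout, $0<\alpha\le L$ and the operator $F:H\to H$ satisfies

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\quad \|F(x)-F(y)\|\le L\|x-y\|,\quad\forall x,y\in H. \tag{2}$$

Then (1) has exactly one solution, the fixed point of the contraction $x\mapsto\Pi_C(x-\alpha L^{-2}F(x))$, where $\Pi_C$ is the projection onto $C$.

Pang [7] estimated $\|z-x_*\|$ by a projection residual at $z$ (see also [2, Theorem 2.3.3]). When the constraints are nonlinear, it is usually easier to project onto their linearization. This device is used in [1] for minimization and in [9] for variational inequalities. Building on [3], Jaćimović and Krnić [4, Theorem 2] obtained the corresponding error bound. That theorem, the main result of [4], is our subject.

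The proof in [4] uses two Kuhn–Tucker systems, one for (1) and one for the projection, and estimates four terms separately. It also imports an inequality which holds for gradients but does not follow from (2). Our proof needs neither the second system nor that inequality: since $x_*$ satisfies the linearized constraints, it can be used directly as a test point, as in Pang's argument. The gradient inequality enters only when we recover the particular constant of [4] for potential operators, and we prove it there.

## 1 Residuals and Known Bounds

In this section and the next we keep the assumptions of [4, Theorem 2]. Thus

$$C=\{x\in C_0: g_i(x)\le0,\ i=1,\dots,s\}, \tag{3}$$

where $C_0$ is closed and convex, each $g_i:H\to\mathbb R$ is convex with an $L_i$-Lipschitz gradient, and some $\bar x\in C_0$ satisfies $g_i(\bar x)<0$ for all $i$.

Lagrange multipliers for $x_*$ are numbers $\lambda_i^*\ge0$ such that

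$$\lambda_i^*g_i(x_*)=0,\qquad \Big\langle F(x_*)+\sum_i\lambda_i^*g_i'(x_*),\,y-x_*\Big\rangle\ge0,\quad\forall y\in C_0. \tag{4}$$

They exist by the Kuhn–Tucker theorem and are part of the statement in [4]. We fix any such numbers and put $\Lambda=\sum_i\lambda_i^*L_i$.

Let $G$ be an invertible symmetric linear operator on $H$ with

$$m\|\xi\|^2\le\langle G\xi,\xi\rangle\le M\|\xi\|^2,\quad\forall\xi\in H,\qquad 0\le m\le M. \tag{5}$$

In particular, $\|G\|\le M$. For $z\in H$, convexity shows that $C$ is contained in

$$C(z)=\{y\in C_0: g_i(z)+\langle g_i'(z),y-z\rangle\le0,\ i=1,\dots,s\}.$$

Let $p$ be the projection of $z-G^{-1}F(z)$ onto $C(z)$ in the norm $\langle G\xi,\xi\rangle^{1/2}$. The residual is $r(z)=z-p$, and the point $p\in C(z)$ is characterized by

$$\langle F(z)-Gr(z),y-p\rangle\ge0,\quad\forall y\in C(z). \tag{6}$$

The estimate of [4, Theorem 2] reads

$$\|z-x_*\|^2\le\frac{A_\varepsilon}{B_\varepsilon}\|r(z)\|^2,\qquad A_\varepsilon=\frac{L+\alpha}4-m+\frac{M\varepsilon}2+\Lambda,\quad B_\varepsilon=\frac{L\alpha}{L+\alpha}-\frac M{2\varepsilon}. \tag{7}$$

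The statement there does not specify $\varepsilon>0$, and the proof imposes only positivity conditions on it. We call $\varepsilon$ *admissible* if $B_\varepsilon>0$. Positivity alone is not enough for (7).

**Example.** Let $H=C_0=\mathbb R^2$, $s=1$, $g_1(x)=-x_2$, $G=I$, $b=\sqrt{L^2-1}$ and

$$F(x)=(x_1-bx_2,\ bx_1+x_2+1).$$

Then (2) holds with $\alpha=1$, and $x_*=0$, $\lambda_1^*=1$, $\Lambda=0$. For $z=(b,1)$ we have $F(z)=(0,b^2+2)$ and $p=(b,0)$. Hence $\|r(z)\|=1$ and $\|z-x_*\|=L$. The values $L=3$, $M=1$, $m=1/2$, $\varepsilon=2$ give $A_\varepsilon=3/2$ and $B_\varepsilon=1/2$, so (7) would say that $9\le3$.

The same matrix was used by Wachsmuth [10, Theorem 3.6] to show that a uniqueness condition for quasi-variational inequalities is sharp.

## 2 Linearization and a Direct Proof of the Bound

**Theorem 1.** *Under the assumptions of Section 1, every $z\in H$ satisfies*

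$$\alpha\|z-x_*\|^2+\Big(m-\frac\Lambda2\Big)\|r(z)\|^2\le(L+M)\|z-x_*\|\,\|r(z)\|. \tag{8}$$

*Consequently,*

$$\|z-x_*\|\le k\|r(z)\|,\qquad k=\frac{L+M+\sqrt{(L+M)^2-4\alpha m+2\alpha\Lambda}}{2\alpha}. \tag{9}$$

**Proof.** Write $e=z-x_*$ and $r=r(z)$, so that $p-x_*=e-r$. Since $x_*\in C(z)$, we may take $y=x_*$ in (6):

$$\langle F(z),p-x_*\rangle\le\langle Gr,e-r\rangle\le M\|e\|\|r\|-m\|r\|^2. \tag{10}$$

Since $g_i'$ is $L_i$-Lipschitz and $p\in C(z)$,

$$g_i(p)\le g_i(z)+\langle g_i'(z),p-z\rangle+\frac{L_i}2\|r\|^2\le\frac{L_i}2\|r\|^2. \tag{11}$$

Therefore (4) with $y=p$, followed by convexity, gives

$$\langle F(x_*),x_*-p\rangle\le\sum_i\lambda_i^*\big(g_i(x_*)+\langle g_i'(x_*),p-x_*\rangle\big)\le\sum_i\lambda_i^*g_i(p)\le\frac\Lambda2\|r\|^2. \tag{12}$$

The sum of (10) and (12) is

$$\langle F(z)-F(x_*),e-r\rangle\le M\|e\|\|r\|+\Big(\frac\Lambda2-m\Big)\|r\|^2. \tag{13}$$

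By (2), the left side is at least $\alpha\|e\|^2-L\|e\|\|r\|$. This proves (8), and solving (8) for $\|e\|$ gives (9). □

**Remark 1.** The residual vanishes exactly at $x_*$. One direction is (9). For the other, let $z=x_*$. The first sum in (12) is then nonpositive because $p\in C(x_*)$. So (6) gives $\langle Gr,r\rangle\le\langle F(x_*),x_*-p\rangle\le0$, and $r=0$.

**Remark 2.** Take $s=0$ and $G=\beta^{-1}I$, with $\beta>0$ and $m=M=\beta^{-1}$. Then $r(z)=z-\Pi_C(z-\beta F(z))$. Solving (8) for each of the two norms yields both estimates of [4, Theorem 1]:

$$\|z-x_*\|\le k_1\|r(z)\|,\quad\|r(z)\|\le\alpha\beta k_1\|z-x_*\|,\quad k_1=\frac{1+\beta L+\sqrt{(1+\beta L)^2-4\alpha\beta}}{2\alpha\beta}.$$

**Remark 3.** In the Example, $k\le L+1$, while no constant below $L$ is possible. So (9) is asymptotically exact there as $L\to\infty$.

**Remark 4.** Step (12) is retained from [4, (11) and (18)]. For minimization, Zhang and Lan [11] likewise measure the effect of linearizing the constraints through the multipliers at the solution.

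We next recover the constant in (7).

**Theorem 2.** *Under the assumptions of Section 1, estimate (7) holds for all $z\in H$, even with $\Lambda/2$ in place of $\Lambda$, in each of the following cases:*

*(i) $\varepsilon\ge\varepsilon_0:=\dfrac{(L+\alpha)(L+M)^2}{2M\alpha^2}$;*

*(ii) $F=f'$ is a potential operator and $\varepsilon$ is any admissible number.*

**Proof.** (i) Such $\varepsilon$ is admissible, since $\frac{M}{2\varepsilon_0}<\frac{\alpha^2}{L+\alpha}\le\frac{L\alpha}{L+\alpha}$. Inserting $(L+M)\|e\|\|r\|\le\frac{\alpha^2}{L+\alpha}\|e\|^2+\frac{M\varepsilon_0}2\|r\|^2$ into (8), we get

$$\frac{L\alpha}{L+\alpha}\|e\|^2\le\Big(\frac{M\varepsilon_0}2-m+\frac\Lambda2\Big)\|r\|^2,$$

which implies the claim.

(ii) In view of (13) and $M\|e\|\|r\|\le\frac M{2\varepsilon}\|e\|^2+\frac{M\varepsilon}2\|r\|^2$, it suffices to show that

$$\langle F(z)-F(x_*),e-r\rangle\ge\frac{L\alpha}{L+\alpha}\|e\|^2-\frac{L+\alpha}4\|r\|^2. \tag{14}$$

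This is a form of a classical inequality for gradients [5, Theorem 2.1.12], which we verify for completeness. We may assume $L>\alpha$, since the case $L=\alpha$ follows by letting $L\downarrow\alpha$.

Integrating (2) along a segment shows that $R(y,x)=f(y)-f(x)-\langle F(x),y-x\rangle$ lies between $\frac\alpha2\|y-x\|^2$ and $\frac L2\|y-x\|^2$. Hence, for every $v\in H$,

$$\begin{aligned}\langle F(z)-F(x_*),e-2v\rangle&=R(z-v,x_*)+R(x_*+v,z)-R(z-v,z)-R(x_*+v,x_*)\\&\ge\alpha\|e-v\|^2-L\|v\|^2.\end{aligned}$$

For $v=\frac{(L+\alpha)r-2\alpha e}{2(L-\alpha)}$ we have

$$e-2v=\frac{L+\alpha}{L-\alpha}(e-r),\qquad\alpha\|e-v\|^2-L\|v\|^2=\frac{4L\alpha\|e\|^2-(L+\alpha)^2\|r\|^2}{4(L-\alpha)},$$

and (14) follows. □

**Remark 5.** Up to a misprinted sign, (14) is inequality (20) of [4], where it is used under (2) alone. In the Example with $L=3$ its left side is $0$ and its right side is $23/4$. This is why (7) needs a restriction. For nonpotential $F$ and admissible $\varepsilon<\varepsilon_0$, Theorem 1 still gives (7) whenever $A_\varepsilon/B_\varepsilon\ge k^2$. We do not determine the exact set of valid $\varepsilon$.

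As noted in [4, Remark 4], one must know the multipliers in order to apply (7). They can be removed from both the constant and the proof by moving $p$ toward the Slater point, a device due to Robinson [8].

**Theorem 3.** *Under the assumptions of Section 1, with $s\ge1$, Theorems 1 and 2 remain true when $\Lambda$ is replaced by*

$$\bar\Lambda=\frac{\theta\|F(\bar x)\|^2}{4\alpha},\qquad\theta=\max_i\frac{L_i}{|g_i(\bar x)|}.$$

**Proof.** Only (12) has to be replaced. Let $t=\theta\|r\|^2/2$. By (11), $g_i(p)+tg_i(\bar x)\le0$ for all $i$, so $y=(p+t\bar x)/(1+t)$ belongs to $C$. Using this $y$ in (1), and then (2), we obtain

$$\langle F(x_*),x_*-p\rangle\le t\langle F(x_*),\bar x-x_*\rangle\le t\big(\|F(\bar x)\|\|\bar x-x_*\|-\alpha\|\bar x-x_*\|^2\big)\le\frac{\bar\Lambda}2\|r\|^2.\qquad\square$$

## 3 Consequences for Quasi-variational Inequalities

For completeness we derive the remaining bounds of [4] from Remark 2. The next proof follows [4, Theorem 3(ii)] and the contraction argument of Nesterov and Scrimali [6], and we claim no novelty for it.

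**Theorem 4.** *Let $F$ satisfy (2), and let $K(x)$, $x\in H$, be nonempty closed convex sets with*

$$\|\Pi_{K(x)}(u)-\Pi_{K(y)}(u)\|\le\gamma\|x-y\|,\quad\forall x,y,u\in H,\qquad0\le\gamma<\alpha/L. \tag{15}$$

*Suppose that $x_*$ solves (1) with $C=K(x_*)$. For $\beta>0$ put $r_Q(z)=z-\Pi_{K(z)}(z-\beta F(z))$. Then*

$$\|z-x_*\|\le\frac{\alpha k_1}{\alpha-\gamma L}\|r_Q(z)\|,\quad\forall z\in H. \tag{16}$$

**Proof.** Let $w$ solve (1) on $K(z)$. By Remark 2, $\|z-w\|\le k_1\|r_Q(z)\|$. For $\tau>0$ put $u=\Pi_{K(z)}(x_*-\tau F(x_*))$. Since $x_*=\Pi_{K(x_*)}(x_*-\tau F(x_*))$, condition (15) gives $\|u-x_*\|\le\gamma\|z-x_*\|$. We test the inequality defining $w$ at $u$, test the one defining $u$ at $w$, and add:

$$\langle F(w)-F(x_*),w-u\rangle\le\tau^{-1}\langle u-x_*,w-u\rangle.$$

The left side is at least $\alpha\|w-x_*\|^2-\gamma L\|w-x_*\|\|z-x_*\|$. The right side tends to $0$ as $\tau\to\infty$, because $u$ stays bounded. Thus $\|w-x_*\|\le(\gamma L/\alpha)\|z-x_*\|$, and the triangle inequality gives (16). □

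**Remark 6.** In [4, Theorem 3(i)] the residual is printed with a square, which is impossible (take $K\equiv H$, $F(x)=x$ and $z\to0$). We read that estimate, with $\alpha$ in place of $\gamma$ under the root, as

$$(1-\beta\gamma L-q)\|z-x_*\|\le\|r_Q(z)\|,\qquad q=\sqrt{1-2\alpha\beta+\beta^2L^2}.$$

It follows from (16). Indeed, $\sigma=1/k_1$ is the smaller root of $P(t)=t^2-(1+\beta L)t+\alpha\beta$. From $P(\alpha\beta)\le0$ we get $\sigma\le\alpha\beta$. From $P(\sigma)=0$ we get $(1-\sigma)^2+(\beta L-\sigma)^2=q^2$, so $\sigma\ge1-q$. Hence $\sigma(1-\gamma L/\alpha)\ge1-q-\beta\gamma L$.

## References

[1] A. S. Antipin, A. Nedić and M. Jaćimović: *A two-step linearization method for minimization problems*, Comput. Math. Math. Phys. 36:4 (1996), 431–437.

[2] F. Facchinei and J.-S. Pang: *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

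[3] M. Jaćimović: *Aposteriorne ocjene tačnosti približnih rješenja varijacionih nejednačina i zadatka optimizacije*, Glasnik odjeljenja prirodnih nauka CANU 11 (1997), 239–247 (cited after [4]).

[4] M. Jaćimović and I. Krnić: *A posteriori bounds of approximate solution to variational and quasi-variational inequalities*, Filomat 25:1 (2011), 163–171.

[5] Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[6] Yu. Nesterov and L. Scrimali: *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. 31 (2011), 1383–1396.

[7] J.-S. Pang: *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. 12 (1987), 474–484.

[8] S. M. Robinson: *An application of error bounds for convex programming in a linear space*, SIAM J. Control 13 (1975), 271–273.

[9] K. Taji and M. Fukushima: *A new merit function and a successive quadratic programming algorithm for variational inequality problems*, SIAM J. Optim. 6 (1996), 704–713.

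[10] G. Wachsmuth: *Elliptic quasi-variational inequalities under a smallness assumption: Uniqueness, differential stability and optimal control*, arXiv:1909.02934.

[11] Z. Zhang and G. Lan: *Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization*, arXiv:2210.05807.
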